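\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{\noindent{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G^{\vartriangle}}
\newcommand{\CC}{\mathcal C}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\idif}{\mathbin{\dot-}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Var}{Var}
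\newcommand{\Min}[1]{\textup{(Sc-W-Min)}\ensuremath{_{#1}}}
\newcommand{\SVI}[1]{\textup{(Sc-W-SVI)}\ensuremath{_{#1}}}
\newcommand{\MVI}[1]{\textup{(Sc-W-MVI)}\ensuremath{_{#1}}}

\begin{document}
\title{The Minty Principle for Weak Minimizers\\ of Pseudoconvex Set-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crespi and Schrage characterized weak minimizers of convex set-valued functions by variational inequalities. Their Minty principle needs a finite family of scalarizations, and they left the nonconvex case open. The known extension to infinite families assumes a compact value and scalarizations that are either convex, or both pseudoconvex and pseudoconcave.

We remove pseudoconcavity and compactness. Under mild closedness and semicontinuity assumptions, a solution of the set-valued Minty inequality of a pseudoconvex function is a weak minimizer, for every solid cone in every separable locally convex space. This fails in $\ell^\infty$. For the scalarized inequality, the finite family can be replaced by a scattered compact one, and no weaker topological condition suffices. For vector functions, the scalarized principle holds in $\CC(K)$ exactly when $K$ is scattered, and for all solid cones of a Banach space exactly when the space has finite dimension. For Lipschitz functions it holds in all Asplund spaces and all spaces with the Radon--Nikod\'ym property.
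\end{abstract}

\section{Introduction}

Variational inequalities entered vector optimization with the work of Giannessi \cite{G80,G97}. Let $Z$ be ordered by a closed convex cone $C$ with nonempty interior, and let $\psi:S\subseteq X\to Z$. A point $x_0\in S$ is a weakly efficient solution of
\begin{equation}\tag{VOP}\label{VOP}
\min\psi(x),\quad x\in S,
\end{equation}
if $\psi(x_0)-\psi(x)\notin\Int C$ for all $x\in S$. For differentiable $\psi$, the associated Stampacchia and Minty inequalities read, respectively,
\[
\forall x\in S:\ \psi'(x_0)(x-x_0)\notin-\Int C,\qquad\qquad
\forall x\in S:\ \psi'(x)(x_0-x)\notin\Int C .
\]
The Minty principle asserts that solutions of the second inequality solve \eqref{VOP}. For scalar functions it needs only semicontinuity \cite{CGR04}. For vector functions it fails even under quasiconvexity \cite{CGR08}. In finite dimensions it holds under pseudoconvexity: see \cite{YYT,AL} for the Pareto cone and \cite{CGR08} for arbitrary cones.

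Crespi and Schrage \cite{CS} placed the problem in a complete lattice of sets, where Dini derivatives always exist. For a convex set-valued function they characterized weak minimizers by a Stampacchia inequality. They obtained the Minty principle when finitely many scalarizations suffice, and hence for \eqref{VOP} when $C$ is polyhedral \cite[Theorem 4.10, Corollary 4.15]{CS}. The nonconvex case is posed there as an open question.

The closest later work is by Crespi, Rocca and Schrage \cite[Theorem 3.1, Corollary 3.3]{CRS}; see also the overview in \cite[Proposition 3.19]{CSw}. They allow any cone, but assume a compact value at $x_0$, Hausdorff continuity along segments, and proper scalarizations that are convex, or both pseudoconvex and pseudoconcave. As they point out, this convexity assumption is stronger than the finite dimensional one in \cite{CGR08}.

The obstacle is a change of direction. Pseudoconvexity controls the derivative of a decreasing scalarization in the direction leading away from $x_0$, while the Minty inequality concerns the opposite direction. Convexity and pseudoconcavity connect the two at every point. Without them, Lebesgue's theorem connects the two almost everywhere, but the exceptional set depends on the scalarization, and these sets may cover the whole segment.

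We show that the set-valued inequality of \cite{CS} overcomes this obstacle. Our main result, Theorem \ref{thm:main}, is a Minty principle for pseudoconvex set-valued functions in any separable space, with any cone, and without pseudoconcavity or compact values. Its proof cannot pass through the scalarized Minty inequality, as earlier proofs do, because the corresponding scalarized statement is false already in $\R^2$. It rests instead on a differentiation theorem that is uniform over all scalarizations.

We also determine how far the scalarized principle extends. Theorem \ref{thm:scattered} replaces ``convex and finite'' in \cite[Theorem 4.10]{CS} by ``pseudoconvex and scattered compact''. Theorem \ref{thm:convex} gives an exact Minty characterization for convex functions with arbitrary values. Theorem \ref{thm:vector} carries the pseudoconvex characterization of weak efficiency to infinite dimensions, and Theorem \ref{thm:sharp} shows that its hypotheses are sharp in two respects.

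Section \ref{sec:setting} fixes the notation and reduces the problem to a segment on which all scalarizations decrease. Section \ref{sec:dini} studies Dini derivatives on such a segment. Section \ref{sec:main} contains the main results, first for set-valued functions and then for \eqref{VOP}.

\section{Setting}\label{sec:setting}

Let $X$ be a real vector space, $Z$ a locally convex Hausdorff space, and $C\neq Z$ a closed convex cone with a fixed point $e\in\Int C$. The set
\[
W^*=\{w\in Z^*\mid w(e)=1,\ w\ge0\text{ on }C\}
\]
is nonempty, convex, equicontinuous and weak$^*$ compact. Its subsets always carry the weak$^*$ topology. Our $w$ corresponds to $-z^*$ in \cite{CS}. A compact set $M^*\subseteq W^*$ is \emph{generating} if $C=\{z\mid w\in M^*\Rightarrow w(z)\ge0\}$. In that case $z\in\Int C$ if and only if $w(z)>0$ for all $w\in M^*$. The set $W^*$ itself is generating.

A compact Hausdorff space is \emph{scattered} if each of its nonempty subsets has a relatively isolated point. We use three classical facts \cite{PS,Sem}. Hausdorff continuous images of scattered compact spaces are scattered. A metrizable compact space is scattered if and only if it is countable. A compact space that is not scattered maps continuously onto $[0,1]$.

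The image space is $\G=\{A\subseteq Z\mid A=\cl\co(A+C)\}$, ordered by $\supseteq$, with the residual $A\idif A'=\{z\mid A'+z\subseteq A\}$; see \cite{HHLRS,HS}. For $f:X\to\G$ and $w\in W^*$ put
\[
\dom f=\{x\mid f(x)\ne\emptyset\},\qquad \vp_w(x)=\inf_{z\in f(x)}w(z),\qquad B^*(x)=\{w\in W^*\mid\vp_w(x)\ne-\infty\}.
\]
Let $x\in\dom f$. By separation,
\begin{equation}\label{eq:rep}
f(x)=\{z\mid\forall w\in W^*:\ \vp_w(x)\le w(z)\}.
\end{equation}
Hence the recession cone $0^+f(x)$ consists of the $z$ with $w(z)\ge0$ for all $w\in B^*(x)$. As $e\in\Int C$ and $w(e)=1$, it follows that
\begin{equation}\label{eq:rec}
\Int0^+f(x)=\Big\{z\ \Big|\ \inf_{w\in B^*(x)}w(z)>0\Big\}.
\end{equation}
A vector function $\psi:S\to Z$ is represented by $f=\psi^C$, which equals $\psi(x)+C$ on $S$ and $\emptyset$ elsewhere. Then $\vp_w=w\circ\psi$, $B^*(x)=W^*$ and $0^+f(x)=C$ on $S$.

Throughout, $x_0\in\dom f$, the set $\dom f$ is star-shaped at $x_0$, and $f(x_0)\ne Z$. (If $f(x_0)=Z$, all solution concepts of \cite{CS} hold by convention.) Once $x\in\dom f$ is chosen, we write
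\[
x_t=x_0+t(x-x_0),\qquad g_w(t)=\vp_w(x_t)\in\R\cup\{-\infty\}\qquad(0\le t\le1).
\]

Following \cite{CS}, $x_0$ is a \emph{weak minimizer} if
\begin{equation}\tag{W-Min}\label{WMin}
f(x_0)+U\nsubseteq f(x)\quad\text{for all $x\in X$ and all neighbourhoods $U$ of $0$ in $Z$.}
\end{equation}
Each $U$ contains some $-\eps e$, and $C-\eps e$ is a neighbourhood of $0$. So, by \eqref{eq:rep}, condition \eqref{WMin} fails exactly when
\begin{equation}\label{eq:notmin}
\exists x\in\dom f\ \exists\eps>0\ \forall w\in W^*:\quad\vp_w(x)\le\vp_w(x_0)-\eps .
\end{equation}
For nonempty $M^*\subseteq W^*$, the scalarized notion is
\begin{equation}\tag*{\Min{M^*}}
\forall x\in\dom f\ \exists w\in M^*:\quad\vp_w(x_0)\le\vp_w(x)\ne-\infty .
\end{equation}
It implies \Min{W^*}, which implies \eqref{WMin}. If $f=\psi^C$ and $M^*$ is generating, \Min{M^*} is weak efficiency of $x_0$.

For extended reals let $r\idif s=\inf\{a\in\R\mid r\le s+a\}$. This is $r-s$ when $s$ is real. Moreover $r\idif(-\infty)$ is $-\infty$ if $r=-\infty$, and $+\infty$ otherwise. The lower Dini derivative of a scalar function $\vp$ is
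\[
\vp^\downarrow(x,u)=\liminf_{h\downarrow0}\tfrac1h\big(\vp(x+hu)\idif\vp(x)\big).
\]

\begin{definition}
A function $g:[0,1]\to\R\cup\{-\infty\}$ is \emph{pseudoconvex} if it is quasiconvex and $g(a)<g(b)$ implies $g^\downarrow(b,a-b)<0$. It is \emph{pseudoconcave} if $g(a)>g(b)$ implies $g^\downarrow(b,a-b)>0$.

We call $f$ \emph{radially $M^*$-pseudoconvex}, \emph{radially $M^*$-convex} or \emph{radially $M^*$-l.s.c.\ at $x_0$} if, for all $x\in\dom f$ and $w\in M^*$, the function $g_w$ is pseudoconvex, convex or lower semicontinuous at $0$, respectively.
\end{definition}

Convex functions are pseudoconvex, and a convex $f$ is radially $W^*$-convex. For lower semicontinuous $g$, quasiconvexity follows from the condition on the derivative \cite[Propositions 4.13 and 4.14]{CHS}. Thus our class contains those of \cite{CS} and \cite{CRS}.

\begin{lemma}\label{lem:pc}
Let $g$ be pseudoconvex.
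\begin{enumerate}[(a)]
\item If $0<\tau<1$ and $g(1)<g(\tau)$, then on $[0,\tau]$ the function $g$ is real-valued and nonincreasing, and $g^\downarrow(t,1)<0$.
\item If $g(b)<g(0)$, then $g(t)<g(0)$ for $0<t\le b$.
\end{enumerate}
\end{lemma}
\proof
(a) For $s\le\tau$ we have $g(\tau)\le\max\{g(s),g(1)\}$, so $g(s)\ge g(\tau)>g(1)$. Hence $g^\downarrow(s,1)<0$, and $g(t)\le\max\{g(s),g(1)\}=g(s)$ for $t\ge s$.

(b) We have $g\le g(0)$ on $[0,b]$. Suppose $g(t)=g(0)$ with $0<t<b$. For $s\le t$, the inequality $g(t)\le\max\{g(s),g(b)\}$ gives $g(s)=g(0)$. So $g^\downarrow(0,b)=0$, a contradiction.
\pend

\begin{definition}
A nonempty set $M^*\subseteq W^*$ is \emph{admissible} if it is finite, or if it is compact and $w\mapsto\vp_w(x)$ is real-valued and continuous on $M^*$ for every $x\in\dom f$.

The function $f$ is \emph{radially upper Hausdorff continuous at $x_0$} if, for all $x\in\dom f$ and $\eps>0$, we have $f(x_t)\subseteq f(x_0)-\eps e$ for all sufficiently small $t>0$.
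\end{definition}

If $f(x)=\cl\co(F(x)+C)$ with compact sets $F(x)$, then every nonempty compact $M^*$ is admissible, because $W^*$ is equicontinuous. This covers $f=\psi^C$. Note that continuity is required only at the end point $x_0$ of each segment.

We call $(x,\tau)\in\dom f\times(0,1)$ a \emph{descent pair} for $B\subseteq W^*$ if, for all $w\in B$, the function $g_w$ is pseudoconvex and $g_w(1)<g_w(\tau)$. The idea of looking for such a common interval of descent comes from the proof of \cite[Theorem 3.1]{CRS}.

\begin{proposition}\label{prop:descent}
Let $f$ be radially $M^*$-pseudoconvex and $B=M^*\cap B^*(x_0)$. Assume one of the following:
\begin{enumerate}[(a)]
\item $M^*$ is admissible, $f$ is radially $M^*$-l.s.c.\ at $x_0$, and \Min{M^*} fails;
\item $M^*=W^*$, $f$ is radially upper Hausdorff continuous at $x_0$, and \eqref{WMin} fails.
\end{enumerate}
Then there is a descent pair $(x,\tau)$ for $B$ such that $M^*\cap B^*(x_t)=B$ for $0\le t\le\tau$. In case (b) there is also $\eps>0$ with $g_w(1)\le g_w(\tau)-\eps$ for all $w\in B$.
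\end{proposition}
\proof
(a) Choose $x$ such that each $w\in M^*$ satisfies $g_w(1)<g_w(0)$ or $g_w(1)=-\infty$. By admissibility, $B$ is compact and the sets $O_t=\{w\in B\mid g_w(1)<g_w(t)\}$, $0<t<1$, are open in $B$. They cover $B$ by lower semicontinuity, and they grow as $t$ decreases by Lemma \ref{lem:pc}(a). Hence $B=O_\tau$ for some $\tau$.

(b) By \eqref{eq:notmin}, choose $x$ and $\eps$ with $g_w(1)\le g_w(0)-2\eps$ for all $w\in W^*$. By continuity, choose $\tau$ with $g_w(\tau)\ge g_w(0)-\eps$ for all $w\in W^*$. For $w\in B$, the value $g_w(\tau)$ is real and $g_w(1)\le g_w(\tau)-\eps$.

In both cases $g_w$ is real-valued on $[0,\tau]$ for $w\in B$. For $w\in M^*\setminus B$ we have $g_w(0)=g_w(1)=-\infty$, so $g_w\equiv-\infty$ by quasiconvexity.
\pend

\section{Dini Directional Derivatives}\label{sec:dini}

We use the lattice derivatives of \cite[Definition 3.1]{CS}.

\begin{definition}
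The \emph{upper} and \emph{lower Dini derivatives} of $f:X\to\G$ are
\[
f^\uparrow(x,u)=\cl\bigcup_{s>0}\ \bigcap_{0<h\le s}\frac{f(x+hu)\idif f(x)}h,\qquad
f^\downarrow(x,u)=\bigcap_{s>0}\cl\co\bigcup_{0<h\le s}\frac{f(x+hu)\idif f(x)}h .
\]
If they coincide, their common value is denoted by $f'(x,u)$.
\end{definition}

Both are positively homogeneous in $u$, and $f^\uparrow\subseteq f^\downarrow$. For convex $f$ they coincide \cite[Proposition 3.4]{CS}. Part (a) of the next lemma is also from \cite{CS}.

\begin{lemma}\label{lem:scal}
Let $x\in\dom f$ and $u\in X$.
\begin{enumerate}[(a)]
\item If $z\in f^\downarrow(x,u)$ and $w\in B^*(x)$, then $\vp_w^\downarrow(x,u)\le w(z)$.
\item If $f^\uparrow(x,u)\ne\emptyset$, then for all large $n\in\N$ we have $\vp_w(x+hu)\le\vp_w(x)+nh$ whenever $w\in W^*$ and $0<h\le1/n$.
\end{enumerate}
\end{lemma}
\proof
The inclusion $f(x)+hz\subseteq f(x+hu)$ implies $\vp_w(x+hu)\le\vp_w(x)+hw(z)$. Part (a) follows because the sets $\{z\mid w(z)\ge r\}$ are closed and convex. In (b), a single $z$ satisfies the inclusion for all small $h$, and $w(z)$ is bounded on $W^*$.
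\pend

The next theorem is the main tool. It turns bounds on derivatives to the left into bounds on both sides, outside one null set that serves all scalarizations. The use of density points is classical, as in the theorems of Denjoy--Young--Saks and Stepanov \cite{Saks}. For other approaches to differentiating set-valued maps, see \cite{Art,Sil}.

\begin{theorem}\label{thm:diff}
Let $Z$ be separable and $\emptyset\ne B\subseteq W^*$, and let $g_w:[0,\tau]\to\R$ be nonincreasing for each $w\in B$. For $n\in\N$ and $0<t<\tau$ put
\begin{align*}
L_n&=\{s\in[1/n,\tau)\mid\forall w\in B\ \forall h\in(0,1/n]:\ g_w(s-h)-g_w(s)\le nh\},\\
R(t)&=\{z\in Z\mid\forall w\in B:\ g_w^\downarrow(t,-1)\le w(z)\}.
\end{align*}
There is a Lebesgue null set $N$ such that, for all $t\in\bigcup_nL_n\setminus N$ and all $z\in R(t)$,
\begin{equation}\label{eq:twosided}
\limsup_{h\to0}\ \sup_{w\in B}\Big(\frac{g_w(t)-g_w(t+h)}h-w(z)\Big)\le0 .
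\end{equation}
Here $h$ takes both signs.
\end{theorem}
\proof
Let $D\subseteq Z$ be countable and dense. For $n\in\N$ and $d\in D$ set $E_{n,d}=\{t\in L_n\mid d\in R(t)\}$. These sets need not be measurable, so we use outer Lebesgue measure $\lambda^*$. The density theorem, applied to a measurable hull, shows that almost every point of any subset of $\R$ is a point of outer density one of that subset. Let $N$ be the union, over all $n$ and $d$, of the points of $E_{n,d}$ that are not such points. Then $N$ is null.

Fix $E=E_{n,d}$. We claim that, for $w\in B$, $b\in E$ and $0<b-a\le1/n$,
\begin{equation}\label{eq:increment}
g_w(a)-g_w(b)\le w(d)(b-a)+n\big(b-a-\lambda^*(E\cap[a,b])\big).
\end{equation}
Let $F=\{a\}\cup(E\cap[a,b])$. If $s<s'$ lie in $F$, then $s'\in L_n$, so $0\le g_w(s)-g_w(s')\le n(s'-s)$. Thus $g_w|_F$ extends to an $n$-Lipschitz function $v$ on $[a,b]$. Almost every $s\in E\cap(a,b)$ is an accumulation point of $E$ at which both $v$ and the monotone function $g_w$ are differentiable. At such a point,
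\[
-v'(s)=-g_w'(s)=g_w^\downarrow(s,-1)\le w(d).
\]
So the measurable set $\{s\mid-v'(s)\le w(d)\}$ has measure at least $\lambda^*(E\cap[a,b])$. Almost everywhere else $-v'\le n$. Also $w(d)\ge g_w^\downarrow(b,-1)\ge0$. Integrating $-v'$ over $[a,b]$ proves \eqref{eq:increment}.

The last term in \eqref{eq:increment} does not depend on $w$. Let $t\in E\setminus N$ and $h\downarrow0$. Taking $[a,b]=[t-h,t]$ gives
\[
g_w(t-h)-g_w(t)\le w(d)h+o(h)
\]
uniformly in $w$. Since $t$ has outer density one, there are points $b_h\in E$ with $t+h\le b_h=t+h+o(h)$. Monotonicity and \eqref{eq:increment} on $[t,b_h]$ give
\[
g_w(t)-g_w(t+h)\le g_w(t)-g_w(b_h)\le w(d)h+o(h).
\]
This is again uniform, because $w(d)$ is bounded on $W^*$. Hence \eqref{eq:twosided} holds with $d$ in place of $z$.

Finally, let $t\in L_n\setminus N$, $z\in R(t)$ and $\eps>0$. The open set $(z+\Int C)\cap(z+\eps e-\Int C)$ contains $z+\frac\eps2e$, so it contains some $d\in D$. Then $w(z)\le w(d)\le w(z)+\eps$ for all $w\in W^*$. Therefore $t\in E_{n,d}$, and the left side of \eqref{eq:twosided} is at most $\eps$.
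\pend

For the scalarized inequality we need a point at which all scalarizations are differentiable. Recall that a Banach space is \emph{Asplund} if its separable subspaces have separable duals. In a Banach space with the \emph{Radon--Nikod\'ym property}, every curve of bounded variation is differentiable almost everywhere \cite[Section VII.6]{DU}. The arguments for (b) and (c) below are standard.

\begin{lemma}\label{lem:simult}
Let $B\subseteq W^*$ be compact, and let $g_w:[0,\tau]\to\R$ be nonincreasing for each $w\in B$. In each of the following cases, all $g_w$ are differentiable outside one null set:
\begin{enumerate}[(a)]
\item $B$ is scattered and $w\mapsto g_w(t)$ is continuous for every $t$;
\item $g_w=w\circ\gamma$ for a curve $\gamma$ in $Z$, and $B$ spans a finite dimensional space;
\item $g_w=w\circ\gamma$ for a curve $\gamma$ of bounded variation, and $Z$ is a Banach space that is Asplund or has the Radon--Nikod\'ym property.
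\end{enumerate}
\end{lemma}
\proof
(a) Let $Q=\mathbb Q\cap[0,\tau]$. The image of $B$ under the continuous map $w\mapsto g_w|_Q\in\R^Q$ is compact, metrizable and scattered, hence countable. Choose one function $g_w$ for each point of the image. The chosen functions are differentiable outside one null set.

Suppose a chosen function $g$ is differentiable at $t\in(0,\tau)$, and a nonincreasing $\tilde g$ agrees with $g$ on $Q$. By continuity of $g$ at $t$ we have $\tilde g(t)=g(t)$. For $s\neq t$ near $t$, take rationals $p\le s\le q$ within $|s-t|^2$ of $s$. Then $g(q)\le\tilde g(s)\le g(p)$, so $\tilde g(s)=g(t)+g'(t)(s-t)+o(|s-t|)$.

(b) Every $g_w$ is a linear combination of finitely many fixed monotone functions.

(c) Only the Asplund case needs proof. The range of $\gamma$ is totally bounded, so it lies in a separable subspace $Y$. Let $(y_j^*)$ be dense in $Y^*$. At almost every $t$, the variation function of $\gamma$ and all $y_j^*\circ\gamma$ are differentiable. At such a point the difference quotients of $\gamma$ stay bounded as the increment tends to $0$. By density, every $y^*\circ\gamma$ is differentiable there.
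\pend

\begin{proposition}\label{prop:reflect}
Let $(x,\tau)$ be a descent pair for $B$.
\begin{enumerate}[(a)]
\item Let $w\in B$ and $0<t<\tau$. If $g_w$ is convex, or pseudoconcave, or differentiable at $t$, then $\vp_w^\downarrow(x_t,x_0-x_t)>0$.
\item Let $Z$ be separable and $B\neq\emptyset$. For almost every $t\in(0,\tau)$ with $f^\uparrow(x_t,x_0-x_t)\ne\emptyset$, we have $w(z)>0$ for all $w\in B$ and all $z\in f^\downarrow(x_t,x_0-x_t)$.
\end{enumerate}
\end{proposition}
\proof
By Lemma \ref{lem:pc}(a), each $g_w$ with $w\in B$ is real-valued and nonincreasing on $[0,\tau]$, with $g_w^\downarrow(t,1)<0$. Since $x_0-x_t=t(x_0-x)$, we have $\vp_w^\downarrow(x_t,x_0-x_t)=t\,g_w^\downarrow(t,-1)$.

(a) In the convex and the differentiable case, $g_w^\downarrow(t,-1)\ge-g_w^\downarrow(t,1)>0$. In the pseudoconcave case, apply the definition to $g_w(0)>g_w(t)$.

(b) Take $N$ from Theorem \ref{thm:diff}, and let $t\notin N$ satisfy $f^\uparrow(x_t,x_0-x_t)\ne\emptyset$. Let $z\in f^\downarrow(x_t,x_0-x_t)$. By Lemma \ref{lem:scal} with $u=x_0-x$, the point $t$ lies in some $L_n$ and $z/t\in R(t)$. Now \eqref{eq:twosided} with $h>0$ gives $0<-g_w^\downarrow(t,1)\le w(z)/t$ for every $w\in B$.
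\pend

\section{Main Results}\label{sec:main}

We state the variational inequalities for $x\in\dom f$ only. For convex $f$, this is equivalent to quantifying over $X$ as in \cite{CS}. We start with the Stampacchia inequality.

\begin{definition}
The point $x_0$ solves the \emph{scalarized weak Stampacchia inequality} for $M^*$ if
\begin{equation}\tag*{\SVI{M^*}}
\forall x\in\dom f\ \exists w\in M^*:\quad\vp_w^\downarrow(x_0,x-x_0)\ge0 .
\end{equation}
\end{definition}

The following result is a variant of \cite[Theorems 4.5 and 4.6]{CS} and \cite[Theorem 3.5]{CRS}. We include it to close the chain of equivalences.

\begin{theorem}\label{thm:stamp}
If $M^*$ is admissible and $f$ is radially $M^*$-pseudoconvex, then \SVI{M^*} and \Min{M^*} are equivalent.
\end{theorem}
\proof
If $g_w^\downarrow(0,1)\ge0$, then $g_w(0)\le g_w(1)$ by pseudoconvexity. Also $g_w(1)\ne-\infty$, since otherwise $g_w\equiv-\infty$ and $g_w^\downarrow(0,1)=-\infty$.

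Conversely, suppose some $x$ has $g_w^\downarrow(0,1)<0$ for all $w\in M^*$. The open sets
\[
O_t=\{w\in M^*\mid g_w(t)<g_w(0)\text{ or }g_w(t)=-\infty\},\qquad0<t\le1,
\]
cover $M^*$. They grow as $t$ decreases, by Lemma \ref{lem:pc}(b) and quasiconvexity. So $O_t=M^*$ for some $t$, and \Min{M^*} fails at $x_t$.
\pend

\begin{definition}
The point $x_0$ solves the \emph{weak Minty inequality} if
\begin{equation}\tag{W-MVI}\label{WMVI}
\forall x\in\dom f:\quad f^\uparrow(x,x_0-x)\ne\emptyset\quad\text{and}\quad f^\downarrow(x,x_0-x)\nsubseteq\Int0^+f(x).
\end{equation}
It solves the \emph{scalarized weak Minty inequality} for $M^*$ if
\begin{equation}\tag*{\MVI{M^*}}
\forall x\in\dom f\ \exists w\in M^*\cap B^*(x):\quad\vp_w^\downarrow(x,x_0-x)\le0 .
\end{equation}
\end{definition}

\begin{remark}\rm
Whenever $f'$ exists, and in particular for convex $f$, condition \eqref{WMVI} is exactly the inequality $f'(x,x_0-x)\nsubseteq\Int0^+f(x)$ of \cite[Definition 4.7]{CS}. In general it follows from that inequality written with $f^\uparrow$. If the scalarizations are uniformly Lipschitz on each segment, its first half is automatic, and it is that inequality written with $f^\downarrow$. For set-valued functions, \eqref{WMVI} is not a necessary optimality condition even under convexity \cite[Example 4.12]{CS}.
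\end{remark}

\begin{theorem}\label{thm:main}
Let $Z$ be separable, let $f$ be radially $W^*$-pseudoconvex, and let $x_0$ solve \eqref{WMVI}.
\begin{enumerate}[(a)]
\item If $f$ is radially upper Hausdorff continuous at $x_0$ and $B^*(x_0)$ is closed, then $x_0$ is a weak minimizer.
\item If $W^*$ is admissible and $f$ is radially $W^*$-l.s.c.\ at $x_0$, then $x_0$ satisfies \Min{W^*} and hence is a weak minimizer.
\end{enumerate}
\end{theorem}
\proof
In both cases $B=B^*(x_0)$ is compact, and it is nonempty because $f(x_0)\ne Z$. Suppose the conclusion fails. Proposition \ref{prop:descent} provides a descent pair $(x,\tau)$ for $B$ with $B^*(x_t)=B$ on $[0,\tau]$. By \eqref{WMVI}, $f^\uparrow(x_t,x_0-x_t)\ne\emptyset$ for every $t$. So Proposition \ref{prop:reflect}(b) yields $t\in(0,\tau)$ such that $w(z)>0$ for all $w\in B$ and $z\in f^\downarrow(x_t,x_0-x_t)$. By compactness, $\min_{w\in B}w(z)>0$ for each such $z$. Now \eqref{eq:rec} gives $f^\downarrow(x_t,x_0-x_t)\subseteq\Int0^+f(x_t)$, contradicting \eqref{WMVI}.
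\pend

The set $B^*(x_0)$ is closed if, for instance, $f(x_0)$ is the closed sum of a bounded set and a convex cone. Part (a) makes no such assumption on the other values of $f$.

We turn to the scalarized inequality, for which $Z$ need not be separable. For finite $M^*$ and convex $f$, the next result gives \cite[Theorem 4.10]{CS}.

\begin{theorem}\label{thm:scattered}
Let $M^*$ be admissible and $f$ radially $M^*$-pseudoconvex. Then \Min{M^*} implies \MVI{M^*}. Assume in addition that $f$ is radially $M^*$-l.s.c.\ at $x_0$, and that $M^*$ is scattered or $f$ is radially $M^*$-convex. Then
\[
\text{\SVI{M^*}}\iff\text{\Min{M^*}}\iff\text{\MVI{M^*}}.
\]
\end{theorem}
\proof
If $g_w(0)\le g_w(1)\ne-\infty$, then $g_w\le g_w(1)$ by quasiconvexity, so $g_w^\downarrow(1,-1)\le0$. This proves the first claim.

Suppose \Min{M^*} fails, and take $B$ and $(x,\tau)$ from Proposition \ref{prop:descent}(a). If $M^*$ is scattered, Lemma \ref{lem:simult}(a) gives $t\in(0,\tau)$ at which all $g_w$, $w\in B$, are differentiable. In the convex case take any $t\in(0,\tau)$. By Proposition \ref{prop:reflect}(a), $\vp_w^\downarrow(x_t,x_0-x_t)>0$ for all $w\in B=M^*\cap B^*(x_t)$. So \MVI{M^*} fails. The remaining equivalence is Theorem \ref{thm:stamp}.
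\pend

Under the convexity assumptions of \cite{CS} and \cite{CRS}, no condition on the space, the cone or the values is needed. Part (a) below removes compactness and properness from \cite[Theorem 3.1, Corollary 3.3]{CRS}. Part (b) is a Minty counterpart of the Stampacchia characterization in \cite[Theorem 4.4]{CS}.

\begin{theorem}\label{thm:convex}
Let $f$ be radially upper Hausdorff continuous at $x_0$.
\begin{enumerate}[(a)]
\item Assume that, for all $x\in\dom f$ and $w\in W^*$, the function $g_w$ is convex, or is both pseudoconvex and pseudoconcave. Then \MVI{W^*} implies \eqref{WMin}.
\item Let $f$ be radially $W^*$-convex. Then $x_0$ is a weak minimizer if and only if
\begin{equation}\label{eq:infMVI}
\forall x\in\dom f:\quad\inf_{w\in B^*(x)}\vp_w^\downarrow(x,x_0-x)\le0 .
\end{equation}
In particular, \eqref{WMVI} implies \eqref{WMin}.
\end{enumerate}
\end{theorem}
\proof
(a) Combine Propositions \ref{prop:descent}(b) and \ref{prop:reflect}(a).

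(b) Suppose \eqref{WMin} fails, and take $x,\tau,\eps$ from Proposition \ref{prop:descent}(b). For $w\in B^*(x_\tau)$, convexity gives $g_w^\downarrow(\tau,-1)\ge\eps/(1-\tau)$. So the infimum in \eqref{eq:infMVI} at $x_\tau$ is at least $\tau\eps$.

Conversely, suppose the infimum at some $x$ is at least $\eps>0$. By convexity, $\vp_w(x_0)-\vp_w(x)\ge\eps$ for $w\in B^*(x)$. For all other $w$ we have $\vp_w(x)=-\infty$. Thus \eqref{eq:notmin} holds.

Finally, \eqref{WMVI} implies \eqref{eq:infMVI} by \eqref{eq:rec} and Lemma \ref{lem:scal}(a).
\pend

Several of our counterexamples use the function
\[
\kappa(u)=u^2\quad(u\le0),\qquad\kappa(u)=-u\quad(u\ge0).
\]
It is strictly decreasing and its right derivative is negative everywhere, but its left derivative at $0$ vanishes. By dominated convergence, for each Borel probability measure $\mu$ on $[0,1]$ the function
\begin{equation}\label{eq:mu}
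\kappa_\mu(t)=\int\kappa(t-s)\,d\mu(s),\qquad0\le t\le1,
\end{equation}
is Lipschitz and strictly decreasing, with negative right derivative. Hence $\kappa_\mu$ is pseudoconvex.

\begin{example}\label{ex:plane}\rm
Let $Z=\R^2$, $C=\R^2_+$ and $e=(1,1)$, so that $W^*$ consists of $w_\theta=(\theta,1-\theta)$, $0\le\theta\le1$. Let $X=\R$, $x_0=0$, $\dom f=[0,1]$ and
\[
f(t)=\{z\mid\forall\theta:\ \Phi(t,\theta)\le w_\theta(z)\}.
\]
In each case below, $\Phi(t,\cdot)$ is concave and upper semicontinuous (with $\ln0=-\infty$). It is therefore the infimum of its affine majorants, which means $\vp_{w_\theta}(t)=\Phi(t,\theta)$. In each case $\Phi(1,\theta)\le\Phi(0,\theta)-\frac14$, so $x_0$ is not a weak minimizer.
\begin{enumerate}[(a)]
\item Let $\Phi(t,\theta)=\kappa(t-\theta)-\theta^2$. This is concave in $\theta$: it is concave for $\theta\le t$, affine for $\theta\ge t$, and its slope drops by $1$ at $\theta=t$. The function $f$ is radially $W^*$-pseudoconvex and Hausdorff continuous, $W^*$ is admissible, and $B^*(x_0)=W^*$. The choice $\theta=t$ verifies \MVI{W^*}. So \eqref{WMVI} cannot be replaced by its scalarization in Theorem \ref{thm:main}.

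\item Let $\Phi(t,\theta)=\frac\theta{\theta+t}+\frac t4+\ln\theta$ for $\theta>0$, and $\Phi(t,0)=-\infty$. Then $f$ is convex and all scalarizations are continuous on $[0,1]$. For $t>0$ and $0<\theta\le t^2/4$ we have $\partial_t\Phi\ge0$, so \MVI{W^*} holds. Also $\Phi(t-h,\theta)\le\Phi(t,\theta)+2h\theta/t^2$ for $0<h\le t/2$. Hence $(2/t^2,0)\in f'(t,-1)$, and \eqref{WMVI} holds. So Hausdorff continuity cannot be weakened to $W^*$-lower semicontinuity in Theorem \ref{thm:convex}.

\item Let $\Phi(t,\theta)=\ln(\theta(1-\theta))-w_\theta(p(t))$, where $p(t)=(\min\{t,\frac12\},\max\{t-\frac12,0\})$. Then $f(t)=f(0)-p(t)$ is Hausdorff continuous and radially $W^*$-pseudoconvex, and $0^+f(t)=C$. For $t>0$, $f'(t,-1)$ is $(1,0)+C$ or $(0,1)+C$, so \eqref{WMVI} holds. Thus closedness of $B^*(x_0)$ is needed in Theorem \ref{thm:main}(a).

The restriction of this $f$ to $[0,\frac12]$ is convex and satisfies \eqref{WMVI} but not \MVI{W^*}. The implication between the two stated in \cite[Lemma 4.8]{CS} therefore needs a closedness assumption. We have not used it.
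\end{enumerate}
\end{example}

We now apply the results to \eqref{VOP}. Recall that a closed cone $C$ in a Banach space has a bounded base if some $\ell\in Z^*$ satisfies $\|c\|\le\ell(c)$ for all $c\in C$.

\begin{theorem}\label{thm:vector}
Let $S$ be star-shaped at $x_0$, let $\psi:S\to Z$, and let $M^*$ be generating. Assume that $f=\psi^C$ is radially $M^*$-pseudoconvex and radially $M^*$-l.s.c.\ at $x_0$. Then
\[
x_0\text{ is weakly efficient}\iff\text{\SVI{M^*}}\implies\text{\MVI{M^*}}\implies\text{\MVI{W^*}}.
\]
All four statements are equivalent in each of the following cases:
\begin{enumerate}[(a)]
\item $f$ is radially $M^*$-convex; in this case they are also equivalent to \eqref{WMVI};
\item $M^*$ is scattered;
\item $M^*$ spans a finite dimensional space;
\item $Z$ is a Banach space that is Asplund or has the Radon--Nikod\'ym property, and either $C$ has a bounded base or $\psi$ has bounded variation on each segment $[x_0,x]$, $x\in S$.
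\end{enumerate}
If $Z$ is separable, then \eqref{WMVI} implies weak efficiency without any of (a)--(d).
\end{theorem}
\proof
The set $M^*$ is admissible, and \Min{M^*} is weak efficiency. So the displayed implications follow from Theorems \ref{thm:stamp} and \ref{thm:scattered}.

Suppose $x_0$ is not weakly efficient. Proposition \ref{prop:descent}(a) gives a descent pair $(x,\tau)$ for $M^*$. Since $M^*$ is generating, the curve $\gamma(t)=\psi(x_t)$ satisfies $\gamma(s)-\gamma(t)\in C$ for $0\le s\le t\le\tau$. If $C$ has a bounded base, the variation of $\gamma$ on $[0,\tau]$ is therefore at most $\ell(\gamma(0)-\gamma(\tau))$. In each of the cases (a)--(d), Lemma \ref{lem:simult} and Proposition \ref{prop:reflect}(a) now yield $t\in(0,\tau)$ with
\[
g_m^\downarrow(t,-1)>0\quad\text{for all }m\in M^*.
\]

We extend this to every $w\in W^*$. First, $w$ lies in the closed convex hull of $M^*$. Otherwise some $z$ satisfies $w(z)<r:=\min_{m\in M^*}m(z)$, and then $z-re\in C$ while $w(z-re)<0$. Consequently there is a Radon probability measure $\nu$ on $M^*$ with $w(z)=\int m(z)\,d\nu(m)$ for all $z$ \cite[Proposition 1.2]{Phe}. Choose $h_j\downarrow0$ such that $c_j=(\gamma(t-h_j)-\gamma(t))/h_j\in C$ satisfies $w(c_j)\to g_w^\downarrow(t,-1)$. By Fatou's lemma,
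\[
g_w^\downarrow(t,-1)\ge\int\liminf_jm(c_j)\,d\nu(m)>0 .
\]
Hence \MVI{W^*} fails at $x_t$, and the four statements are equivalent.

If $Z$ is separable, apply Proposition \ref{prop:reflect}(b) to the same descent pair. For almost every $t$, the set $f^\uparrow(x_t,x_0-x_t)$ is empty or $f^\downarrow(x_t,x_0-x_t)\subseteq\Int C$. So \eqref{WMVI} fails.

It remains to treat \eqref{WMVI} in case (a). By Lemma \ref{lem:scal}(a), it implies \MVI{M^*}. Conversely, convexity gives $\psi(x_0)-\psi(x)\in f^\uparrow(x,x_0-x)$ for all $x\in S$. If $x_0$ is weakly efficient, this vector is not in $\Int C$.
\pend

Case (a) frees \cite[Corollary 4.15]{CS} from polyhedrality and, in its set-valued form, from the Daniell property; the scalarized part was known under radial $C$-continuity \cite[Corollary 3.4]{CRS}. Case (c) includes the finite dimensional setting of \cite{CGR08}. Case (d) covers, for example, every Lipschitz function into a reflexive space or into $c_0$ or $\ell^1$, with any cone.

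\begin{example}\label{ex:inf}\rm
Let $X=\R$, $S=[0,1]$, $x_0=0$ and $F_t(s)=\kappa(t-s)$ for $s\in[0,1]$.
\begin{enumerate}[(a)]
\item Let $Z=\CC[0,1]$ with the pointwise order, $e=1$ and $\psi(t)=F_t$. Then $\psi$ is Lipschitz, and its scalarizations are the pseudoconvex functions \eqref{eq:mu}. At $t$, the Dirac measure $\delta_t$ verifies \MVI{W^*}. But $F_0-F_1>0$ on $[0,1]$, so $x_0$ is not weakly efficient. Thus pseudoconcavity cannot simply be deleted from \cite[Theorem 3.1, Corollary 3.4]{CRS}.

\item Let $Z=\ell^\infty$ with its usual order and $e=(1,1,\dots)$. Let $(s_j)$ enumerate $\mathbb Q\cap[0,1]$, and put $\psi(t)=(F_t(s_j))_j$. For $w\in W^*$, the functional $F\mapsto w((F(s_j))_j)$ is a probability measure on $[0,1]$. So the scalarizations again have the form \eqref{eq:mu}, and $x_0$ is not weakly efficient.

For $t>0$, define $z_j=1$ if $s_j<t$ and $z_j=2(s_j-t)$ otherwise. For $0<h\le t/2$ we have
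\[
\tfrac1h\big(\psi(t-h)-\psi(t)\big)\le z+he .
\]
Hence $z\in f^\uparrow(t,-1)$. Since $\inf_jz_j=0$, we have $z\notin\Int C$, and \eqref{WMVI} holds. Thus separability cannot be omitted from Theorem \ref{thm:main}.
\end{enumerate}
\end{example}

Say that $(Z,C)$ has the \emph{Minty property} if \MVI{W^*} implies weak efficiency for all $\psi$ and $x_0$ that satisfy the standing assumptions of Theorem \ref{thm:vector} with $M^*=W^*$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Let $K$ be a nonempty compact Hausdorff space. Then $\CC(K)$ with the pointwise order has the Minty property if and only if $K$ is scattered. If it is not, there is a Lipschitz counterexample.
\item A Banach space has the Minty property for every closed convex cone $C\neq Z$ with nonempty interior if and only if it has finite dimension. In infinite dimension there is a counterexample with $C$ pointed and $\psi:[0,1]\to Z$ H\"older continuous of every order $\alpha<1$.
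\end{enumerate}
\end{theorem}
\proof
(a) The Dirac measures form a generating set homeomorphic to $K$. If $K$ is scattered, apply Theorem \ref{thm:vector}(b). Otherwise take a continuous surjection $\pi:K\to[0,1]$ and put $\psi(t)=F_t\circ\pi$. The scalarizations have the form \eqref{eq:mu}, and $0$ is not weakly efficient. At $t$, the Minty inequality is verified by $\delta_k$ for any $k$ with $\pi(k)=t$.

(b) In finite dimension apply Theorem \ref{thm:vector}(c). Let $Z$ have infinite dimension. We transfer Example \ref{ex:inf}(a) to $Z$.

By Mazur's theorem \cite[Theorem 1.a.5]{LT}, $Z$ contains a normalized basic sequence $(z_n)_{n\ge0}$. Let $Z_0$ be its closed span, and extend the coefficient functionals to a bounded sequence $(z_n^*)$ in $Z^*$. Let $(\Lambda_n)_{n\ge0}$ be the Faber--Schauder basis of $\CC[0,1]$, with coefficient functionals $c_n$. Thus $\Lambda_0=1$ and $\Lambda_1(s)=s$. For $n\in J_k=\{2^k+1,\dots,2^{k+1}\}$, $k\geq0$, the $\Lambda_n$ are the hat functions of height one over the dyadic intervals of length $2^{-k}$. If $\Lambda_n$ has support $[a,b]$ with midpoint $m$ and $F$ is Lipschitz, then $c_n(F)=\frac12\big(\int_a^mF'-\int_m^bF'\big)$. Hence
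\begin{equation}\label{eq:faber}
\sum_{n\in J_k}|c_n(F)|\le\min\big\{\|F'\|_{L^1},\ 2^{-k}\Var F'\big\},
\end{equation}
where $F'$ is a one-sided derivative. Set $\rho_0=\rho_1=1$ and $\rho_n=(k+1)^2$ for $n\in J_k$, and define
\[
Tz=\sum_n\rho_n^{-1}z_n^*(z)\Lambda_n,\qquad\psi(t)=\sum_n\rho_nc_n(F_t)z_n .
\]
The hats of one level do not overlap, so $T:Z\to\CC[0,1]$ is bounded. It is injective on $Z_0$ by uniqueness of both expansions, and $Tz_0=1$.

The right derivative of $\kappa$ has variation $3$ on $[-1,1]$. Therefore $\Var F_t'\le3$ and $\|F_t'-F_s'\|_{L^1}\le3|t-s|$. By \eqref{eq:faber}, the series for $\psi(t)$ converges absolutely in $Z_0$, and $T\psi(t)=F_t$. For $0<\alpha<1$, \eqref{eq:faber} also gives
\[
\sum_{n\in J_k}\rho_n|c_n(F_t-F_s)|\le6(k+1)^2\min\{|t-s|,2^{-k}\}\le6(k+1)^22^{-k(1-\alpha)}|t-s|^\alpha .
\]
The terms with $n=0,1$ are Lipschitz in $t$. So $\psi$ is H\"older continuous of order $\alpha$.

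Let $e=z_0$, let $V$ be the closed ball about $e$ of radius $1/(2\|T\|)$, and put
\[
C_0=\{y\in Z_0\mid Ty\ge0\},\qquad C=\cl(C_0+\R_+V).
\]
Then $C$ is a closed convex cone with $e\in\Int C$. We have $Tv\ge\frac12$ for $v\in V$, so $Tz\ge0$ for $z\in C$. In particular $C\ne Z$ and $\delta_t\circ T\in W^*$.

The cone is pointed. Indeed, if $\pm z\in C$, then $Tz=0$. Write $z=\lim(y_j+r_jv_j)$ with $y_j\in C_0$, $r_j\ge0$ and $v_j\in V$. Applying $T$ shows that $r_j\to0$. Hence $z\in Z_0$, and so $z=0$.

Let $w\in W^*$. The functional $Ty\mapsto w(y)$ on $TZ_0$ is positive and maps $1$ to $1$, so it has norm one. By the Hahn--Banach and Riesz theorems it is given by a probability measure $\mu$. Thus $w\circ\psi=\kappa_\mu$ is continuous, pseudoconvex and strictly decreasing. It follows that $\psi(0)-\psi(1)\in\Int C$, so $0$ is not weakly efficient. Yet $\delta_t\circ T$ verifies \MVI{W^*} at each $t$.
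\pend

By the Kakutani--Krein theorem, every Banach lattice whose positive cone has nonempty interior is order isomorphic to some $\CC(K)$. So part (a) decides the Minty property for all such lattices. Its proof also shows that every non-scattered compact space is homeomorphic to an admissible set $M^*$ for which the equivalence in Theorem \ref{thm:scattered} fails. Part (b) shows that, even in Hilbert space, bounded variation in Theorem \ref{thm:vector}(d) cannot be replaced by H\"older continuity.

Two questions remain open. We do not know the exact class of Banach spaces in which the scalarized principle holds for all cones and all Lipschitz pseudoconvex functions. Nor do we know whether Theorem \ref{thm:main} survives when the condition $f^\uparrow(x,x_0-x)\ne\emptyset$ is dropped from \eqref{WMVI}.

\end{document}
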